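# Sharp Moment Thresholds for Boundary-Cancelled Sampling in the Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flattening the end of an annealing schedule suppresses the error of a learned counterdiabatic connection. For a smooth connection on a fixed finite grid, $r$ vanishing terminal derivatives are known to give a squared Hellinger error of order $T^{-2r-2}$. We determine the rate on $\mathbb R^d$ when only a $p$th moment of the score error is bounded, for log-Sobolev targets whose score grows at most linearly. For $p\ge4$ the grid rate holds, and continuity in measure at the endpoint gives the grid prefactor. For $2\le p<4$ the sharp rate is $(T\log T)^{-(r+1)p/2}$, attained for every such target by one fixed smooth error. For $p<2$ the worst-case error does not tend to zero. We also prove an explicit finite-time bound, which shows that a finite training loss already ensures convergence.

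*Introduction.—* A diffusion model follows a path of densities from noise to data, guided by a learned score [1,2]. Training controls this score only on average. It gives no bound on derivatives of the error, and little control in regions of small probability. For the reverse stochastic differential equation, a mean-square bound is enough to control the sampling error [3,4]. Langevin dynamics, in contrast, can be defeated by errors hidden in such regions [5,6]. A mechanism for suppressing score errors should therefore be tested against errors known only through their moments.

Annealing theory offers one such mechanism. In imaginary-time and dissipative evolution, each vanishing terminal derivative of the schedule gains a power of the duration $T$ [7–9], although a closing gap can alter this law [10]. Halmos and Hanin formulated score-based sampling as adiabatic transport for a Score Hamiltonian [11]. Ohzeki then applied boundary cancellation to a prescribed Score Hamiltonian with a learned counterdiabatic (CD) connection [12]. Proposition 1 of Ref. [12] gives a squared Hellinger error $A_rT^{-2r-2}+o(T^{-2r-2})$ with explicit $A_r$. It assumes a fixed finite grid, a smooth connection, and a gap along the whole path, and it is asymptotic at fixed $r$.

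In this Letter we remove the grid and the smoothness of the connection, and we find the moment exponent at which that law breaks down. The difficulty is that the CD residual contains the divergence and the square of the score error, so it need not be bounded relative to the Hamiltonian, even as a quadratic form. The square, however, has an absorbing sign, and the amplitude it acts on stays nonnegative. The damage it can do therefore saturates, and this saturation determines the new rates.

Our starting point is an energy estimate of the kind used in Ref. [11], where form bounds are also derived from a log-Sobolev inequality. The tracking theorems there assume form-bounded perturbations. Real-time adiabatic evolution with singular perturbations was studied by Joye [13]. A fourth moment of the score error appears as a sufficient condition in a different problem, posterior sampling [14]. The idea of placing errors in the tails is taken from Refs. [5,6].

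*Score-Hamiltonian path.—* We use the Ornstein–Uhlenbeck path of Ref. [12]. Fix $D>0$, let $X_0$ have the target density $\rho_1$ on $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. Define $\rho_{1-t}$ as the density of
$$X_t=e^{-Dt}X_0+\sqrt{1-e^{-2Dt}}\,Z,\qquad 0\le t\le1 .$$
Set $\phi_\lambda=\sqrt{\rho_\lambda}$, $S_\lambda=\nabla\log\rho_\lambda$, and $g_\lambda=x+S_\lambda$. Then $\partial_\lambda\rho_\lambda=-D\nabla\cdot(g_\lambda\rho_\lambda)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(dx)$. The symbols $\langle\cdot\rangle$ and $\|\cdot\|_p$ denote expectation and $L^p$ norm under $\rho_\lambda$. The index $\lambda$ is often omitted. The Score Hamiltonian is defined by the form $(\phi f,\widehat H\phi f)=D\|\nabla f\|_2^2$.

Our assumptions on the path concern only its endpoint. We assume that $\rho_1$ is positive and $C^1$, and that for some $L$ and some $c_{\rm LS}\ge1$,
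$$|S_1(x)|\le L(1+|x|),\qquad {\rm Ent}_{\rho_1}(f^2)\le2c_{\rm LS}\int|\nabla f|^2\rho_1\,dx . \tag{1}$$
Here ${\rm Ent}(h)=\langle h\log h\rangle-\langle h\rangle\log\langle h\rangle$.

We use the following standard facts about this log-Sobolev inequality (LSI) [15, Chap. 5]. It holds for the standard Gaussian with constant 1, tensorizes, and is preserved by 1-Lipschitz maps. It implies the Poincaré inequality ${\rm Var}f\le c_{\rm LS}\|\nabla f\|_2^2$, and it implies $\langle e^{c|x|^2}\rangle<\infty$ for small $c>0$. Conversely, an LSI with an extra term proportional to $\|f\|_2^2$, called defective, implies an LSI when a Poincaré inequality holds.

Every finite mixture of nondegenerate Gaussians, including the benchmark of Ref. [12], satisfies Eq. (1). Indeed, decomposing the entropy over the components gives a defective LSI. Decomposing the variance gives a Poincaré inequality because the components overlap.

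The assumptions propagate along the path. By the facts above, each $\rho_\lambda$ satisfies the LSI with constant $c_{\rm LS}$, and $\sup_\lambda\langle e^{c|x|^2}\rangle<\infty$ for small $c$. Both $\rho_\lambda$ and $S_\lambda$ are continuous on $[0,1]\times\mathbb R^d$, and
$$S_{1-t}(x)=e^{Dt}\,\mathbb E[S_1(X_0)\mid X_t=x].$$
The conditioning reweights $X_0$ by a decreasing function of $|x-e^{-Dt}X_0|$, so it cannot increase the mean of that quantity. Hence $|S_\lambda(x)|\le L'(1+|x|)$ uniformly in $\lambda$.

The entropy inequality $c\|xf\|_2^2\le{\rm Ent}(f^2)+\|f\|_2^2\log\langle e^{c|x|^2}\rangle$ now yields a constant $K\ge1$ such that, with $\Delta=D/c_{\rm LS}$ and for all $\lambda$,
$$\Delta\,{\rm Var}f\le D\|\nabla f\|_2^2,\qquad \|gf\|_2^2\le K^2\Big(\|\nabla f\|_2^2+\frac\Delta D\|f\|_2^2\Big). \tag{2}$$
It also shows that $\|f\|_2^2+\|\nabla f\|_2^2$ is uniformly equivalent to $\|\phi f\|_\Sigma^2$, where $\|\xi\|_\Sigma^2=\|\nabla\xi\|^2+\|(1+|x|)\xi\|^2$. The corresponding space $\Sigma$ is thus the common form domain. It is compactly embedded in $L^2(dx)$.

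*Learned connection as a quadratic form.—* A schedule is a nondecreasing Lipschitz map $\lambda(s)$ of $[0,1]$ onto itself. Let $u=sT$ be the elapsed time, $\tau=T-u$ the remaining time, and $\kappa=d\lambda/du$ the speed. A dot denotes $d/du$. For a learned score $S^\theta=S+\epsilon$, the evolution of Ref. [12] is
$$\dot\chi=(-\widehat H_\lambda+\kappa C^\theta_\lambda)\chi,\qquad \chi_0=\phi_0,\qquad C^\theta=-\frac D2\big[d+\nabla\cdot S^\theta+(x+S^\theta)\cdot S^\theta\big]. \tag{3}$$
Its output is $q_T=\chi_T^2/\|\chi_T\|^2$, and we measure the error by $H^2(q_T,\rho_1)=\frac12\|\sqrt{q_T}-\phi_1\|^2$. The residual relative to the exact connection $\partial_\lambda\log\phi_\lambda$ is
$$\delta C=-\frac D2\big[\nabla\cdot\epsilon+(x+2S)\cdot\epsilon+|\epsilon|^2\big].$$

We allow any Borel field $\epsilon_\lambda(x)$ with finite training loss, and write
$$M_p(\lambda)=\|\epsilon_\lambda\|_p,\qquad \mathcal L=\int_0^1M_2(\lambda)^2\,d\lambda<\infty .$$
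Integration by parts turns $\langle h\,\delta C\rangle$ and the form of $\widehat H-\kappa C^\theta$ into expressions with no derivative of $\epsilon$:
$$\begin{aligned}\mathcal B(h)&=\frac D2\big\langle\epsilon\cdot\nabla h-(g\cdot\epsilon+|\epsilon|^2)h\big\rangle,\\ a_u(\phi f,\phi h)&=D\langle\nabla f\cdot\nabla h\rangle-\frac{\kappa D}2\langle g\cdot\nabla(fh)\rangle-\kappa\mathcal B(fh).\end{aligned} \tag{4}$$

Suppose that
$$0\le\kappa\le\frac1{24K^2}. \tag{5}$$
This holds for any fixed schedule once $T$ is large. Let $n_1,n_2,n_3$ be the $L^2(\rho)$ norms of $\nabla h$, $gh$, $\epsilon h$. Then
$$a_u(\phi h,\phi h)/D\ge n_1^2+\tfrac12\kappa n_3^2-\kappa\big(n_1n_2+n_1n_3+\tfrac12n_2n_3\big).$$
The last bracket is at most $\frac52n_1^2+n_2^2+\frac14n_3^2$. By Eqs. (2) and (5),
$$a_u(\phi h,\phi h)\ge\frac D2\|\nabla h\|_2^2+\frac{D\kappa}4\|\epsilon h\|_2^2-\kappa K^2\Delta\|h\|_2^2 . \tag{6}$$
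The constants in this lower bound do not depend on the learned score.

By a solution of Eq. (3) we mean a weakly continuous path in $L^2(dx)$ that starts at $\phi_0$, has $\int_0^T(\|\chi\|_\Sigma^2+\kappa\|\epsilon\chi\|^2)\,du<\infty$, and satisfies $\frac d{du}(\xi,\chi)=-a_u(\chi,\xi)$ for all $\xi\in C_c^1$. All identities for time derivatives are meant in integrated form.

*Boundary cancellation.—* For real $r\ge0$, say that a schedule has *order $r$* if $\lambda'(s)\le c_*(1-s)^r$ for some $c_*$. This includes every smooth schedule with $r$ vanishing terminal derivatives. The standard example is $\lambda_r(s)=1-(1-s)^{r+1}$.

Let $Q_1$ project onto $\phi_1^\perp$, and let $\mathcal R_1$ be the inverse of $\widehat H_1$ there, with $\mathcal R_1\phi_1=0$. When $M_4(1)<\infty$, we interpret $Q_1\delta C_1\phi_1$ as the element $\phi_1h\mapsto\mathcal B(h)-\mathcal B(1)\langle h\rangle$ of the dual space $\Sigma'$, evaluated at $\lambda=1$. Note that $\mathcal R_1$ maps $\Sigma'$ into $\Sigma$.

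**Proposition 1 (Sharp boundary cancellation).** *Assume Eq. (1), and fix $r\ge0$ and $M>0$. The following hold as $T\to\infty$.*

*(i) If $\sup_\lambda M_4\le M$, every schedule of order $r$ gives $H^2(q_T,\rho_1)=O(T^{-2r-2})$. Suppose also that $\epsilon_\lambda\to\epsilon_1$ in measure on bounded sets as $\lambda\to1$, and that $\lambda'(s)/(1-s)^r\to c_r$ as $s\to1$. Then*
$$T^{2r+2}H^2(q_T,\rho_1)\longrightarrow\frac{c_r^2\,\Gamma(r+1)^2}2\big\|\mathcal R_1^{r+1}Q_1\delta C_1\phi_1\big\|^2 . \tag{7}$$

*(ii) If $2\le p<4$ and $\sup_\lambda M_p\le M$, every schedule of order $r$ gives*
$$H^2(q_T,\rho_1)=O\big((T\log T)^{-(r+1)p/2}\big). \tag{8}$$
*Conversely, there is a $T$-independent field $\epsilon\in C^\infty([0,1]\times\mathbb R^d)$, with $\sup_\lambda M_p\le M$ and $\epsilon_1=0$, for which $\lambda_r$ gives $H^2(q_T,\rho_1)\ge c\,(T\log T)^{-(r+1)p/2}$ for some $c>0$ and all large $T$.*

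*(iii) If $1\le p<2$, there is $c>0$ such that, for every large $T$, some smooth compactly supported $\epsilon$ with $\sup_\lambda M_p\le M$ gives $H^2(q_T,\rho_1)\ge c$ under $\lambda_r$.*

*The $O$-bounds are uniform over all $\epsilon$ obeying the stated moment bound.*

For $\lambda_r$ we have $c_r=r+1$, and Eq. (7) is the coefficient $A_r$ of Ref. [12]. Moments beyond the fourth give no further gain. To see this, take a nonzero $\lambda$-independent $\epsilon\in C_c^\infty$. The residuals of $\epsilon$ and $-\epsilon$ have compact support and sum to $-D|\epsilon|^2$, so one of them is nonconstant and has $A_r>0$.

The proof rests on the next bound, in which the schedule may depend on $T$.

**Proposition 2 (Finite-time bound).** *Assume Eqs. (1) and (5) and $\mathcal L<\infty$. Then Eq. (3) has a unique solution, which is nonnegative and continuous in $L^2(dx)$. For $2\le p\le4$ set*
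$$Y_p(u)=\int_0^ue^{-\Delta(u-u')/2}\left[5DK^2\kappa^2M_2^2+\frac\Delta2\Big(\frac{4D\kappa M_p^2}\Delta\Big)^{p/2}\right]du', \tag{9}$$
*where the bracket is evaluated at $u'$. If $\sup_uY_p(u)<1$, then $\chi_T\neq0$ and $H^2(q_T,\rho_1)\le Y_p(T)/2$.*

Two consequences follow directly. First, for $p=2$ the bracket is at most $3D\kappa M_2^2$, so
$$Y_2(u)\le3D\int_0^ue^{-\Delta(u-u')/2}M_2^2\,\kappa\,du'\le3D\mathcal L . \tag{10}$$
Since $\kappa\,du'=d\lambda$, this is an exponentially discounted training loss. For a fixed schedule, split the integral at $u-u'=\sqrt T$. The older part is exponentially small, and the recent part covers a $\lambda$-interval of length $O(T^{-1/2})$. Hence $\mathcal L<\infty$ alone implies $H^2(q_T,\rho_1)\to0$.

Second, take $\lambda_r$ and suppose $\sup_\lambda M_p\le M$. Then $\kappa=(r+1)\tau^r/T^{r+1}$, and the hypotheses hold whenever
$$T\ge(r+1)\max\{24K^2,\ 5DM^2/\Delta\}.$$
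With $\varpi=(r+1)\,[2/(\Delta T)]^{r+1}$, integration gives
$$H^2(q_T,\rho_1)\le\tfrac54D\Delta K^2M^2\,\Gamma(2r+1)\,\varpi^2+\tfrac12\Gamma\big(\tfrac{rp}2+1\big)\,(2DM^2\varpi)^{p/2}. \tag{11}$$
In particular, one may take $r+1=c_0T$ with a small constant $c_0$. Because $\Gamma(v+1)\le v^v$ for $v\ge1$, the error is then exponentially small in $T$, even for $p=2$.

In the proofs, $c$ and $c'$ denote positive constants that may change from line to line. These constants, and those implicit in $\lesssim$ and $\asymp$, may depend on $D$, $\rho_1$, and any fixed values of $p,r,c_*,M$. They do not depend on $T$ or on the particular $\epsilon$. We write $\alpha=p/2$, $\alpha'$ for its conjugate exponent, and $v_-=\max(-v,0)$.

*Weak evolution.—* Lions' theorem [16] provides a solution in $L^2(0,T;\Sigma)\cap C([0,T];L^2)$, with the energy identity, for any measurable family of uniformly bounded forms on $\Sigma$ satisfying $a_u(\xi,\xi)\ge c\|\xi\|_\Sigma^2-c'\|\xi\|^2$. It applies to the truncations $\epsilon^n=\epsilon1_{\{|\epsilon|\le n\}}$.

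By Eq. (6), the resulting $\chi^n$ are bounded in $L^\infty(L^2)\cap L^2(\Sigma)$, and $\sqrt\kappa\,\epsilon^n\chi^n$ is bounded in $L^2(du\,dx)$. Since $\mathcal L<\infty$, we have $\sqrt\kappa\,\epsilon^n\to\sqrt\kappa\,\epsilon$ strongly in $L^2_{\rm loc}$. Along a subsequence, therefore, $\chi^n\rightharpoonup\chi$ and $\sqrt\kappa\,\epsilon^n\chi^n\rightharpoonup\sqrt\kappa\,\epsilon\chi$. Each term of the weak equation pairs a weakly convergent factor with a strongly convergent one, so $\chi$ is a solution.

We next justify the chain rule for any solution. In distributions, $\dot\chi=\nabla\cdot U_1+U_0$ with $U_1\in L^2_{\rm loc}$ and $U_0\in L^1_{\rm loc}$ on $[0,T]\times\mathbb R^d$. A spatial mollification $\chi^\delta$ is thus absolutely continuous in time. The ordinary chain rule applies to $\int\zeta^2\Phi(\chi^\delta)\,dx$ for $\zeta\in C_c^\infty$ and $\Phi\in C^2$.

If $\Phi'$ and $\Phi''$ are bounded, then $\Phi'(\chi^\delta)$ converges boundedly in measure and its gradient converges in $L^2_{\rm loc}$. This suffices to pass to the limit against $U_0$ and $U_1$. Dominated convergence then removes the bound on $\Phi'$, giving
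$$\frac d{du}\int\zeta^2\Phi(\chi)\,dx=-a_u\big(\chi,\zeta^2\Phi'(\chi)\big). \tag{12}$$
For $\Phi(v)=v^2$, and by approximation for $\Phi(v)=v_-^2$, we may also let $\zeta\to1$. Equation (6) and Gronwall's inequality give uniqueness and $\chi\ge0$. The norm $\|\chi\|$ is continuous, so $\chi$ is strongly continuous.

Now let $m(u)>0$ be absolutely continuous, and set $\gamma=\dot m/m$, $F=\chi/(m\phi)$, and $w=F-1$. Then, weakly,
$$\dot F=D(\nabla^2+S\cdot\nabla)F+\kappa\,\delta C\,F-\gamma F .$$
Repeat the mollification for $\int\zeta^2\Phi(w)\rho\,dx$, using $\dot\rho=-\kappa D\nabla\cdot(g\rho)$. We do this on time intervals where $\lambda<1$, so that $\rho_\lambda$ is smooth, and on any final interval where $\lambda=1$. Strong continuity joins the intervals.

If $\Phi''$ is bounded, all integrands are dominated by a multiple of the integrable function
$$\big[(1+|x|^2+\kappa|\epsilon|^2+|\gamma|)(1+F^2)+|\nabla F|^2\big]\rho .$$
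We can therefore remove the cutoff. With $\Phi$ and its derivatives evaluated at $w$, the result is
$$\begin{aligned}\frac d{du}\langle\Phi\rangle={}&-D\langle\Phi''|\nabla w|^2\rangle+\kappa D\langle\Phi'g\cdot\nabla w\rangle-\gamma\langle F\Phi'\rangle\\&+\frac{\kappa D}2\big\langle(\Phi'+F\Phi'')\,\epsilon\cdot\nabla w-(g\cdot\epsilon+|\epsilon|^2)F\Phi'\big\rangle .\end{aligned} \tag{13}$$

*Finite-time estimate.—* Equation (13) with $m=1$ and $\Phi(v)=v$ shows that $(\phi,\chi)$ is absolutely continuous. From now on take $m=(\phi,\chi)$, so that $\langle w\rangle=0$, and write
$$y=\|w\|_2^2,\qquad G=\|\nabla w\|_2,\qquad E=\|\epsilon w\|_2 .$$
We work on the maximal initial interval on which $m>0$ and $y<1$. Taking $\Phi(v)=v$ again gives $\gamma=\kappa\mathcal B(F)+\kappa D\langle g\cdot\nabla w\rangle$. Consequently
$$|\gamma-\kappa\mathcal B(1)|\lesssim\kappa(1+M_2)(G+E),\qquad|\mathcal B(1)|\lesssim1+M_2^2 . \tag{14}$$

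Now take $\Phi(v)=v^2$, insert the formula for $\gamma$, and put $\tilde w=w-y$. This gives
$$\frac{\dot y}D=-2G^2+\kappa\big\langle(F+\tilde w)\,\epsilon\cdot\nabla w+2\tilde w\,g\cdot\nabla w-(g\cdot\epsilon+|\epsilon|^2)F\tilde w\big\rangle .$$
Since $\|\tilde w\|_2^2\le2y$, Eq. (2) gives $\|g\tilde w\|_2\le2KG$. We also have $\|\epsilon(F+\tilde w)\|_2\le2E+M_2$ and $\|\epsilon F\|_2\le E+M_2$. For the squared error we use the pointwise bound
$$-F\tilde w=y-(1-y)w-w^2\le y+w_--w^2 .$$
Thus
$$\frac{\dot y}D\le-(2-4\kappa K)G^2+4\kappa KEG+3\kappa KM_2G-\kappa E^2+\kappa\langle|\epsilon|^2(y+w_-)\rangle .$$

Positivity of $\chi$ means that $w_-\le1$. This is the saturation mentioned in the introduction. As $\alpha'\ge2$, it gives $\|w_-\|_{\alpha'}\le y^{1-1/\alpha}$, with the convention $y^0=1$. Apply Hölder's inequality to the last term, and use
$$4\kappa KEG\le\tfrac12\kappa E^2+8\kappa K^2G^2,\qquad 3\kappa KM_2G\le\tfrac12G^2+5\kappa^2K^2M_2^2 .$$
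By Eq. (5), we obtain
$$\dot y+DG^2+\frac D2\kappa E^2\le5DK^2\kappa^2M_2^2+2D\kappa M_p^2\,y^{1-1/\alpha}. \tag{15}$$
We have $DG^2\ge\Delta y$. Young's inequality
$$v\,y^{1-1/\alpha}\le\Lambda y+\Lambda^{1-\alpha}v^\alpha\qquad(v\ge0,\ \Lambda>0) \tag{16}$$
with $\Lambda=\Delta/2$ therefore yields $y(u)\le Y_p(u)$.

Integrating Eq. (15) with $p=2$ gives $\int(G^2+\kappa E^2)\,du\lesssim\mathcal L$. Equation (14) then implies
$$|\log m|\le\int|\gamma|\,du\lesssim1+\mathcal L . \tag{17}$$
If $\sup Y_p<1$, then $y$ stays away from 1 and $m$ stays away from 0, so the maximal interval is all of $[0,T]$. Since $\chi\ge0$,
$$H^2(q_T,\rho_1)=1-(1+y(T))^{-1/2}\in\big[\tfrac14y(T),\ \tfrac12y(T)\big]. \tag{18}$$
This proves Proposition 2. ∎

For a schedule of order $r$, put $k(\tau)=T^{-r-1}(1+\tau)^r$. Then $\kappa\lesssim k\lesssim1/T$, and $k(\tau+v)\le k(\tau)(1+v)^r$ for $v\ge0$. If $\sup M_p\le M$ and $T$ is large, Eq. (9) therefore gives, at all times,
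$$y\lesssim k^\alpha,\qquad\dot y+DG^2+\frac D2\kappa E^2\lesssim k^\alpha . \tag{19}$$
The case $p=4$ is the $O$-bound in Proposition 1(i).

*Endpoint coefficient.—* We now prove Eq. (7). Repeated integration by parts in time is not available for a rough residual, so we use compactness. Set $\eta_T(\tau)=T^{r+1}\phi w$, evaluated at $u=T-\tau$. By Eq. (19), $\|\eta_T(\tau)\|\lesssim(1+\tau)^r$, and for each fixed $\tau_0$,
$$\int_0^{\tau_0}\big(\|\eta_T\|_\Sigma^2+\kappa\|\epsilon\eta_T\|^2\big)\,d\tau=O(1). \tag{20}$$
For $\xi\in C_c^\infty$, the weak equation reads
$$-\frac d{d\tau}(\xi,\eta_T)=-a_u(\eta_T,\xi)+T^{r+1}\kappa\,\mathcal B(\xi/\phi)-T^{r+1}\gamma\,(\xi,\chi/m). \tag{21}$$

On $[0,\tau_0]$ we have $\lambda\to1$ uniformly and $T^{r+1}\kappa\to c_r\tau^r$ boundedly. The fourth-moment bound and Vitali's theorem show that $\mathcal B(\xi/\phi)$ and $\mathcal B(1)$ tend to their terminal values. For $\mathcal B(1)$, the tails are uniformly small by Hölder's inequality and the Gaussian moment bound.

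By Eqs. (14) and (20), $T^{r+1}(\gamma-\kappa\mathcal B(1))\to0$ in $L^2(0,\tau_0)$. The CD part of $a_u(\eta_T,\xi)$ is at most a $\xi$-dependent constant times $\kappa(\|\eta_T\|_\Sigma+\|\epsilon\eta_T\|)$, so it also tends to zero in $L^2(0,\tau_0)$.

The right side of Eq. (21) is thus bounded in $L^2(0,\tau_0)$. By the Arzelà–Ascoli theorem and a diagonal argument, every sequence $T\to\infty$ has a subsequence along which $\eta_T(\tau)\rightharpoonup\eta(\tau)$ in $L^2(dx)$ for every $\tau$. The convergence also holds weakly in $L^2(0,\tau_0;\Sigma)$. As $\Sigma$ is compactly embedded, it is strong in $L^2(0,\tau_0;L^2)$.

Because $S_\lambda\to S_1$ locally uniformly, the limit of Eq. (21) is
$$-\partial_\tau\eta=-\widehat H_1\eta+c_r\tau^r\,Q_1\delta C_1\phi_1\quad\text{in }\Sigma' .$$
In particular, $\eta$ is continuous in $L^2(dx)$. It is orthogonal to $\phi_1$ and grows at most polynomially. Duhamel's formula and the gap therefore identify it at $\tau=0$:
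$$\eta(0)=c_r\int_0^\infty\tau^re^{-\tau\widehat H_1}Q_1\delta C_1\phi_1\,d\tau=c_r\Gamma(r+1)\,\mathcal R_1^{r+1}Q_1\delta C_1\phi_1 .$$

It remains to show that the norms converge. Equation (19) gives $\|\eta_T(0)\|^2\le\|\eta_T(\tau)\|^2+c\tau$ for $\tau\le1$. Average over $\tau\in[0,\tau_1]$, let $T\to\infty$, and then let $\tau_1\to0$. This gives $\limsup\|\eta_T(0)\|\le\|\eta(0)\|$, so $\eta_T(0)\to\eta(0)$ strongly. The limit does not depend on the subsequence, and Eq. (18) proves Proposition 1(i). ∎

The same argument covers the abstract finite-grid setting of Ref. [12]. There, differentiating $y=\|\chi/m-\phi\|^2$ gives directly $\dot y+2\Delta_{\min}y\lesssim\kappa\sqrt y$ for $y\le1$, where $\Delta_{\min}$ is the minimal gap and the constant involves $\sup|C^\theta|$. Compactness is automatic. The grid formula thus needs only that $C^\theta_\lambda$ be bounded, measurable, and continuous at $\lambda=1$.

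*Logarithmic gain.—* Let $1\le\alpha<2$. To improve Eq. (19) to Eq. (8), we first show that $\|w\|_1^2$ is smaller than $k^\alpha$ by a power of $T$. The LSI will then supply an effective gap of order $\log T$.

Set $a=T^{-1/4}$ and $\delta=(2-\alpha)/8$. Define $\Phi$ and $\psi$ by
$$\Phi''(v)=(1+|v|/a)^{-1/2},\qquad\psi'=\sqrt{\Phi''},\qquad\Phi(0)=\Phi'(0)=\psi(0)=0 .$$
Direct integration gives, with absolute constants,
$$\begin{gathered}\Phi\asymp v\Phi'\asymp\psi^2,\qquad|\Phi'|\asymp|\psi|\psi',\qquad|v|\psi'\le|\psi|\le|v|,\\|\Phi'|\le2\sqrt{a|v|},\qquad|\psi-v|\le v^2/a,\qquad|\Phi'-v|\le v^2/a .\end{gathered} \tag{22}$$
Evaluate these functions at $w$, and put
$$z=\langle\Phi\rangle,\qquad N^2=\|\nabla\psi\|_2^2+y^2/a^2,\qquad E_a=\|\epsilon\psi\|_2 .$$
Since $\langle w\rangle=0$, we have $|\langle\psi\rangle|\le y/a$. Equation (2) then gives $z+\|g\psi\|_2^2\lesssim N^2$.

We estimate the terms of Eq. (13) in turn. The first equals $-DN^2+Dy^2/a^2$. Since $F\psi'\le1+|\psi|$, the terms containing $\epsilon\cdot\nabla w$, $g\cdot\epsilon$, and $g\cdot\nabla w$ have total size
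$$\lesssim\kappa(1+E_a)N+\kappa N^2 .$$

For the $|\epsilon|^2$ term, use $-F\Phi'(w)\le\Phi'(w_-)-w\Phi'(w)$. The function $\Phi'(w_-)$ is bounded by $2\sqrt a$ and has $L^2(\rho)$ norm $\lesssim N$. By interpolation and Hölder's inequality, this term is at most
$$-c\kappa E_a^2+c'\kappa\,a^{1/\alpha-1/2}N^{2-2/\alpha}.$$

Finally, $|\langle F\Phi'\rangle|\lesssim y/a$ by Eq. (22). Together with Eq. (14), this gives
$$|\gamma\langle F\Phi'\rangle|\lesssim y^2/a^2+\kappa^2(1+G^2+E^2).$$

Since $\kappa\lesssim1/T$, Young's inequality absorbs the factors $N$ and $E_a$ for large $T$. We obtain
$$\dot z+cz\lesssim\kappa^2+\kappa^\alpha a^{1-\alpha/2}+\frac{y^2}{a^2}+\frac{G^2+\kappa E^2}T .$$
By Eq. (19), the first three terms on the right are $\lesssim T^{-\delta}k^\alpha$. To absorb the fourth, add $c'/T$ times the second inequality in Eq. (19), with $c'$ large. Then $\tilde z=z+c'y/T$ satisfies $\dot{\tilde z}+c\tilde z\lesssim T^{-\delta}k^\alpha$ and $\tilde z(0)=0$. Hence $z\lesssim T^{-\delta}k^\alpha$, and
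$$\|w\|_1^2\le(\|\psi\|_2+y/a)^2\lesssim T^{-\delta}k^\alpha . \tag{23}$$

The LSI and Jensen's inequality for the probability density $w^2\rho/y$ give
$$2c_{\rm LS}G^2\ge{\rm Ent}(w^2)\ge y\log\frac y{\|w\|_1^2}\ge\frac\delta2\,y\log T-T^{\delta/2}\|w\|_1^2 .$$
The last step uses $\log v\le v$ at $v=T^{\delta/2}\|w\|_1^2/y$. Insert this bound and Eq. (23) into Eq. (15), and apply Eq. (16) with $\Lambda=c\log T$ for small $c$. This yields
$$\dot y+\Lambda y\lesssim\Lambda^{1-\alpha}\,T^{-(r+1)\alpha}\,\tau^{r\alpha}+T^{-\delta/2}k^\alpha .$$
Integration gives
$$y\lesssim(T\log T)^{-(r+1)\alpha}\qquad\text{for }0\le\tau\le1/\log T . \tag{24}$$
This proves Eq. (8). ∎

*Depletion and lower bounds.—* Both lower bounds use a score error that empties a small ball just before the end, leaving too little time for it to refill.

Assume $\sup Y_2<1$. Let $B=B(x_0,\ell)$, $b\ge1$, and $0<\tau_0\le\ell^2/b$. Suppose there is a rate $\nu(\tau)\ge0$ with $\int_0^{\tau_0}\nu\,d\tau\ge b$ such that, for $\tau\le\tau_0$ and all $h$ supported in $B$,
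$$D\|\nabla h\|_2^2+\frac{D\kappa}2\|\epsilon h\|_2^2\ge\nu\|h\|_2^2 . \tag{25}$$
We claim that for every integer $n\ge2$,
$$\rho_1\big(B(x_0,\ell/2)\big)\le2y(T)+c_nb^{-n}\sup_{\tau\le\tau_0}\big[\rho_\lambda(B)+y\big], \tag{26}$$
where $c_n$ depends only on $n$, $D$, $\rho_1$, and an upper bound on $\mathcal L$.

To prove this, take $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$, $\zeta=1$ on $B(x_0,\ell/2)$, and $|\nabla\zeta|\le4/\ell$. By Eqs. (4) and (12), $I=\|\zeta^n\chi\|^2$ obeys
$$\dot I=-2a_u(\zeta^n\chi,\zeta^n\chi)+2D\|\chi\nabla\zeta^n\|^2 .$$
Set $\vartheta=\tau_0/\ell^2\le1/b$ and $P=\sup_{\tau\le\tau_0}\int_B\chi^2\,dx$. Use Eqs. (6) and (25), together with the pointwise bound $\zeta^{2n-2}\le\vartheta^{-1}\zeta^{2n}+\vartheta^{n-1}1_B$. They give
$$\dot I\le(2\kappa K^2\Delta-\nu)I+\frac{32Dn^2}{\tau_0}\,(I+\vartheta^nP).$$
Since $\int\kappa\,du\le1$, Gronwall's inequality bounds $I(T)$ by an $n$-dependent constant times $(e^{-b}+b^{-n})P$. Now use $\chi^2=m^2F^2\rho$, Eq. (17), and the inequalities $F^2\le2+2w^2$ and $1\le2F^2+2w^2$. Equation (26) follows.

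We next construct the field in Proposition 1(ii). Let $b$ be a large constant, to be fixed below. For integers $j\ge j_0(b)$, with $j_0(b)$ sufficiently large, set
$$t_j=2^{-j},\qquad\ell_j=j^{-1/2},\qquad V_j^2=\frac{8b}{Dt_j},\qquad\mu_j=\frac12\Big(\frac M{V_j}\Big)^p .$$
The function $x\mapsto\rho_1(B(x,4\ell_j))$ is continuous and tends to zero at infinity. On each compact set it is at least a constant times $j^{-d/2}$. We can therefore choose $x_j$ with $\rho_1(B(x_j,4\ell_j))=\mu_j$, and necessarily $|x_j|\to\infty$.

For $j\ge j_0(b)$ we have $\log(1/\mu_j)\le2j$, so the Gaussian moment bound gives $|x_j|\lesssim\sqrt j$. By Eq. (1), $\log\rho_1$ has bounded oscillation on $B(x_j,4\ell_j)$. Hence
$$\rho_1\big(B(x_j,\ell_j/2)\big)\ge c\mu_j, \tag{27}$$
with $c$ independent of $b$.

Let $t\le t_j$. If $X_t\in B(x_j,2\ell_j)$, then either $X_0\in B(x_j,4\ell_j)$ or the Gaussian part of $X_t$ has length greater than $\ell_j/2$. The second event has probability $\lesssim e^{-c2^j/j}$, which is less than $\mu_j$ for large $j$. Therefore
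$$\rho_{1-t}\big(B(x_j,2\ell_j)\big)\le2\mu_j\qquad(t\le t_j). \tag{28}$$

Choose a smooth field $\epsilon^{(j)}$ with $|\epsilon^{(j)}|\le V_j$, compactly supported in $\{t_j/2<1-\lambda<t_j\}\times B(x_j,2\ell_j)$. Require $|\epsilon^{(j)}|=V_j$ on $B(x_j,\ell_j)$ throughout a $\lambda$-interval of length $t_j/4$, which we call the plateau.

The sum $\epsilon=\sum_j\epsilon^{(j)}$ is locally finite in $x$. It is thus smooth on $[0,1]\times\mathbb R^d$, and $\epsilon_1=0$. The time supports are disjoint, so Eq. (28) gives $M_p^p\le2\mu_jV_j^p=M^p$. In particular $\mathcal L\le M^2$, and Eq. (24) holds with a constant independent of $b$.

Run the schedule $\lambda_r$, for which $1-\lambda=(\tau/T)^{r+1}$. For large $T$, let $j$ be the least index such that
$$\tau_0:=T\,t_j^{1/(r+1)}\le\frac1{bj}.$$
Then $j\sim(r+1)\log_2T$, so $\tau_0\le1/\log T$. Minimality of $j$ gives
$$\mu_j\asymp b^{-(r+2)\alpha}(T\log T)^{-(r+1)\alpha},$$
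with constants independent of $b$ once $T$ is large.

Condition (25) holds on $B(x_j,\ell_j)$ with $\nu=D\kappa V_j^2/2$ on the plateau and $\nu=0$ elsewhere. Its integral is exactly $b$. Combining Eqs. (24) and (26)–(28), we find
$$c\mu_j\le2y(T)+c'c_n\,b^{(r+2)\alpha-n}\mu_j .$$
Fix $n>(r+2)\alpha$, and then fix $b$ so large that the last term is at most $c\mu_j/2$. This gives $y(T)\ge c\mu_j/4$ for all large $T$. By Eq. (18), Proposition 1(ii) is proved. ∎

For Proposition 1(iii), we concentrate the error on thin parallel layers. Take $B=B(0,\ell)$ with $\ell\le1/2$, and note that $\rho_\lambda\asymp1$ on the unit ball. Set
$$\tau_0=\ell^2/b,\qquad t_*=(\tau_0/T)^{r+1},\qquad V^2=c_1b/t_* .$$
For large $T$ we have $V\ell\ge1$. Take one field of the preceding type, with parameters $(t_*,\ell,V)$ and center $0$. Multiply it by $\omega(Vx^{(1)})$, where $x^{(1)}$ is the first coordinate and $\omega$ is smooth and 1-periodic with $\int_0^1\omega^2=1$.

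Since $p<2$, we can make $\int_0^1|\omega|^p$ so small that $\sup M_p\le M$. For any such choice, $\mathcal L\lesssim c_1b\ell^d$.

On an interval $J$ of length $1/V$,
$$h(v)^2\le2h(v')^2+\frac2V\int_J|h'|^2 .$$
Average $v'$ against the probability density $V\omega(Vv')^2$, integrate in $v$, and sum over periods and the other coordinates. On the plateau, this gives $V^2\|h\|_2^2\lesssim\|\epsilon h\|_2^2+\|\nabla h\|_2^2$ for $h$ supported in $B$. As $\kappa\le1$, Eq. (25) holds there with $\nu=c\kappa V^2$. A sufficiently large $c_1$, independent of $b$ and $\ell$, makes $\int\nu\,d\tau\ge b$.

When $b\ell^d$ is small, we have $\mathcal L\le1$ and $\sup Y_2<1$, and Eq. (10) gives $y\lesssim b\ell^d$. Equation (26) with $n=2$ becomes
$$c\ell^d\le2y(T)+c'b^{-1}\ell^d .$$
Choose $b$ large and then $\ell$ small. This gives $y(T)\ge c\ell^d/4$, independently of $T$, and completes the proof of Proposition 1. ∎

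*Discussion.—* The second moment of the score error is the threshold for uniform convergence, and the fourth moment is the threshold for the full rate $T^{-2r-2}$. With a mean-square bound alone, each additional vanishing derivative gains a factor $T\log T$ in the worst case, in place of $T^2$. A fixed grid cannot detect this loss. The field in Proposition 1(ii) vanishes near $\lambda=1$ on every bounded set, so its grid coefficient $A_r$ is zero on every finite grid. On $\mathbb R^d$, the same field makes $T^{2r+2}H^2$ diverge.

The LSI in Eq. (1) is stronger than a spectral gap, but it is necessary for $\widehat H_1-\kappa C^\theta$ to be bounded below for all admissible scores. The linear model $S^\theta=-x/2$ gives $C^\theta=D(|x|^2/8-d/4)$. Suppose that $S_1$ grows at most linearly and that $\widehat H_1-\kappa C^\theta$ is bounded below for some $\kappa>0$. Then $\widehat H_1$ has form domain $\Sigma$, and hence compact resolvent and a gap. Moreover, $-\log\rho_1\lesssim1+|x|^2$. As in Rosen's argument [17], the Euclidean bound $\int\xi^2\log\xi^2\,dx\lesssim1+\|\nabla\xi\|^2$ for $\|\xi\|=1$ then gives a defective LSI. Together with the gap, this implies Eq. (1).

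As in Ref. [12], the Hamiltonian is prescribed and only the connection is learned. The results therefore concern transport error relative to the prescribed target. They apply to a Gaussian-smoothed empirical target, which satisfies Eq. (1), but they do not reduce its statistical error. The lower bounds are worst-case statements about constructed fields, and we do not claim that training produces such fields. By Eq. (11), a bound on the fourth moment of a trained network's error is enough to rule them out.
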